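# Heisenberg-limited recovery of generic quantum gates from Clifford sequences, and the price of simple control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomised benchmarking interleaves an unknown gate with Clifford gates and tolerates errors in state preparation and measurement (SPAM). We determine how often such experiments must use a generic unitary gate in dimension $d=2^n$ to recover it with error $\varepsilon$ in the Frobenius norm of the Choi matrix. Up to powers of $\log d$, the answer is $\min\{d^2/\varepsilon^2,\,d^{5/2}/\varepsilon\}$. Our protocol is non-adaptive, uses ideal Clifford gates and no ancillas, tolerates unknown SPAM errors of constant strength, and works for all but a fraction $O(1/d)$ of all gates. The matching lower bound holds for adaptively chosen, ancilla-free Clifford sequences that start with a random gate or are periodic. For general adaptive protocols with unitary control inside each run, we prove trade-offs between the number of gate uses and the complexity of the control. In particular, for $\varepsilon\le d^{-1/2}$, reaching the unrestricted optimum $d^2/\varepsilon$ without ancillas requires control circuits of $\tilde\Omega(d^2)$ gates from any fixed finite set. With $\mathrm{poly}(n)$ ancillas and control circuits of size $\mathrm{poly}(n)$, at least $\tilde\Omega(d^{11/5}/\varepsilon)$ uses are needed.

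## I. Introduction

A method for characterising a quantum gate should rely on operations that are simpler than the gate itself. Randomised benchmarking (RB) meets this demand. It surrounds the gate with Clifford gates, and it needs no accurate model of state preparation and measurement.

RB data also carry tomographic information [1]. Roth et al. [2] proved that $O(d^2\log d)$ average gate fidelities with random Clifford gates determine any unitary gate. They then asked how many *uses* of the gate are needed. In a simplified setting, where the Choi state is measured directly, they arrived at order $d^4$ for fixed accuracy. They left open the count for actual RB sequences and the optimal dependence on the accuracy. Helsen et al. [3] later gave a SPAM-robust scheme with order $d^4$ samples.

With unrestricted control the problem is well understood. Haah, Kothari, O'Donnell and Tang [4] showed that $\Theta(d^2/\varepsilon)$ uses are necessary and sufficient in diamond norm. Their algorithm undoes its current estimate after every use, and so applies arbitrary $n$-qubit unitaries. Parallel protocols reach the same rate with a very large quantum memory [5]. Closest to our work is Ref. [6]. It gives a non-adaptive, ancilla-free algorithm with $O(d^{5/2}/\varepsilon)$ uses in diamond norm for $\varepsilon=O(d^{-1/2})$, and shows that *non-adaptive* protocols need a large memory to reach $d^2/\varepsilon$. Trade-offs between gates and queries for Heisenberg-limited estimation, with applications to Hamiltonian learning, are studied in Ref. [7].

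Two questions remain. What can be achieved with Clifford gates alone and untrusted SPAM? And can adaptivity restore the rate $d^2/\varepsilon$ when the control is simple?

We show that Clifford gates achieve $d^{5/2}/\varepsilon$ for generic gates, in the norm used in Ref. [2]. We also show that adaptivity improves on this by at most logarithmic factors in RB-type experiments. The exponent $5/2$ is that of Ref. [6]. Our contributions are its attainment with Clifford gates under SPAM errors, and the lower bounds for *adaptive* protocols. These bounds imply that, without ancillas, the exponentially large control circuits of Ref. [4] cannot be avoided.

There are two main technical ingredients. The first is an averaging formula for the Clifford group that covers functions of arbitrarily high degree, including functions of eigenvectors. The second is a large-deviation bound for long words in a Haar random unitary. It is strong enough to hold for all control sequences simultaneously.

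## II. Main results

We write $\mathcal U$ for the channel of $U\in\mathrm U(d)$ and $J(\mathcal U)$ for its Choi state. Following Ref. [2], errors are measured by
$$\|\mathcal U-\mathcal V\|=\|J(\mathcal U)-J(\mathcal V)\|_2 .$$
A tilde on $\Omega$ or $\Theta$ hides powers of $\log d$ only.

The device prepares an unknown state $\rho$ in place of $|0\rangle$. It measures an unknown POVM $\{M_x\}_{x\in\{0,1\}^n}$ in place of the computational basis. Their quality is described by the *visibility*
$$\kappa=\kappa_{\rm in}\kappa_{\rm out},\qquad \kappa_{\rm in}=\frac{d\langle0|\rho|0\rangle-1}{d-1},\qquad \kappa_{\rm out}=\frac{\sum_x\langle x|M_x|x\rangle-1}{d-1}.$$

A *Clifford run* is specified by a Clifford gate $G$ and a length $k$. It prepares $\rho$, applies
$$G_{\rm out}\,(GU)^k\,G_{\rm in}$$
with independent, uniformly random Clifford gates $G_{\rm in},G_{\rm out}$, and measures. All Clifford gates are assumed ideal. Periodic sequences of growing length are familiar from gate set tomography and robust phase estimation [8].

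**Theorem 1 (Recovery guarantee).** *Fix $\kappa_0\in(0,1]$. There are a constant $C=C(\kappa_0)$ and, for each $d=2^n$, a set $\mathcal T\subset\mathrm U(d)$ of Haar measure at least $1-C/d$ with the following property. For every $\varepsilon\in(0,1)$ there is a non-adaptive randomised protocol of Clifford runs with*
$$M\le C\min\Big\{\frac{d^2\log d}{\varepsilon^2},\ \frac{d^{5/2}}{\varepsilon}+d^3\log^5d\Big\}$$
*gate uses. For every $U\in\mathcal T$ and all SPAM with $\kappa\ge\kappa_0$, it returns a unitary $V$ with $\|\mathcal V-\mathcal U\|\le\varepsilon$ with probability at least $3/4$.*

Three remarks are in order.

(i) The reconstruction needs only $\kappa_0$, so no calibration is required. It consists of eigendecompositions and semidefinite programs of size $\mathrm{poly}(d)$.

(ii) One non-Clifford control removes the restriction to $\mathcal T$. Draw a Haar random $W$ once and apply it after each use of $U$. For every $U$, the gate $WU$ lies in $\mathcal T$ with probability at least $1-C/d$.

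(iii) The lower bound of order $d^4$ in Ref. [2] concerns binary rank-one measurements after a single use. It does not apply to Clifford runs.

For the converse we consider a much larger class of protocols. The system may be coupled to an ancilla, with total dimension $D\ge d$. Let $\mathcal G\subset\mathrm U(D)$ be a finite set of controls. In each *run*, the protocol prepares any state, possibly entangled with an idle reference, applies
$$S(U)=G_kU\cdots G_2U\,G_1U,\qquad G_j\in\mathcal G,$$
and performs any measurement. Only classical data are kept between runs. The state, the length, the controls and the measurement may depend on all earlier outcomes.

A protocol is *periodic* if $G_1=\dots=G_k$ within each run. It is *of RB type* if $D=d$ and every input is maximally entangled with the reference. The second class includes all experiments that begin with a uniformly random Clifford gate drawn independently of the interleaved gates, since measuring the reference prepares such inputs. A final inversion gate counts as part of the measurement.

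**Theorem 2 (Lower bounds for adaptive protocols).** *There are constants $c,\varepsilon_0>0$ such that the following holds. Let $b\le d^2$ be an integer with $|\mathcal G|\le2^b$ and $D\le2^b$. Suppose that a protocol makes at most $M$ gate uses and, for Haar random $U$, returns a unitary with error at most $\varepsilon\le\varepsilon_0$ with probability at least $2/3$. Then*
$$M\ge\frac{c\,d^2}{\log D}\,\min\Big\{\frac1{\varepsilon^2},\frac{\sqrt L}{\varepsilon}\Big\},\tag{1}$$
*where $L$ is given by the table.*

| Protocols | $L$ | Bound for $b=\mathrm{poly}(n)$, $\varepsilon\le d^{-1/2}$ |
|---|---|---|
| (a) RB type | $d/\sqrt b$ | $\tilde\Omega(d^{5/2}/\varepsilon)$ |
| (b) periodic, $D=d$ | $d/\sqrt b$ | $\tilde\Omega(d^{5/2}/\varepsilon)$ |
| (c) arbitrary, $D=d$ | $(d^2/b)^{1/3}$ | $\tilde\Omega(d^{7/3}/\varepsilon)$ |
| (d) arbitrary | $(d/b)^{2/5}$ | $\tilde\Omega(d^{11/5}/\varepsilon)$ |

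The diamond norm dominates $\|\cdot\|$, so these bounds hold for it too. Modulo phases there are fewer than $2^{2n^2+3n}$ Clifford gates. Hence the two theorems match.

**Corollary 3 (Optimal number of gate uses).** *Let $d$ be large and $\varepsilon\le\varepsilon_0$. Among ancilla-free Clifford protocols that are of RB type or periodic, recovering a Haar random gate takes*
$$\tilde\Theta\big(\min\{d^2/\varepsilon^2,\ d^{5/2}/\varepsilon\}\big)$$
*uses. This holds with or without adaptivity, and with or without SPAM errors of constant visibility.*

Circuits of at most $g\ge1$ gates from a fixed finite set of two-qubit gates have $b=O(gn)$. Case (c) therefore has the following consequence.

**Corollary 4 (Optimality requires exponential control).** *Let $\varepsilon\le\min\{\varepsilon_0,d^{-1/2}\}$ and $K\ge1$. If an ancilla-free protocol as in Theorem 2 has such circuits as its controls and $M\le Kd^2/\varepsilon$, then $g\ge c\,d^2/(K^6\log^7d)$.*

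Up to logarithms, $d^2$ is the circuit size of an arbitrary unitary.

The exponent $5/2$ has a simple explanation. An error of size $\varepsilon$ in $U$ moves each eigenphase of $GU$ by about $\varepsilon/\sqrt d$. The shift becomes visible at length $k\approx\sqrt d/\varepsilon$, and about $d^2$ runs are needed to fix $d^2$ parameters. This is the perturbative regime of fidelity decay in chaotic systems [9]. Theorem 1 requires that the eigenvectors of $GU$ be random enough, although $G$ carries only $O(n^2)$ bits. Theorem 2 requires that no other admissible sequence amplify errors much faster.

## III. Conclusion and outlook

For generic gates, we have determined the cost of tomography with RB-type Clifford sequences up to logarithmic factors. Heisenberg scaling sets in near $\varepsilon=d^{-1/2}$. Below this accuracy, Clifford control costs a factor of about $\sqrt d$ compared with arbitrary control.

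The recovery guarantee has limitations. It assumes an exactly unitary gate and ideal Clifford gates, it is not a diamond-norm guarantee, and its constants are large. We do not know whether Clifford gates alone achieve the same rate on the exceptional set. The exponents $7/3$ and $11/5$ are not known to be tight, and measurements inside a run are not covered by Theorem 2.

## IV. Details and proofs

Sections IV A–IV C prepare the proof of Theorem 1, which is given in Section IV D. Section IV E contains the large-deviation bounds, and Section IV F proves Theorem 2.

We write $\|\cdot\|_p$ for Schatten norms, $\tau=\operatorname{Tr}/d$ and $\|X\|_\tau=\|X\|_2/\sqrt d$. The distance $\delta(U,V)=\min_\varphi\|U-e^{\mathrm i\varphi}V\|_\tau$ satisfies
$$\delta(U,V)\le\|\mathcal U-\mathcal V\|\le\sqrt2\,\delta(U,V).$$
Sums over $P$ run over the $d^2$ Hermitian Pauli operators. Constants $c,C$ may change from line to line and are absolute unless stated otherwise. In Sections IV A–IV D we may assume that $d$ is large, since small $d$ is absorbed into the constants of Theorems 1 and 5.

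### A. An averaging formula for the Clifford group

**Theorem 5 (Clifford translates of a generic gate).** *Let $F$ be a bounded measurable function from $\mathrm{PU}(d)$ to a finite-dimensional Hilbert space. Suppose that $F(gAg^\dagger)=\pi(g)F(A)$ for a unitary representation $\pi$. For Haar random $U$ and a uniformly random Clifford gate $G$,*
$$\mathbb E_U\Big\|\mathbb E_GF(GU)-\int F\Big\|^2\le Cd^{-8}\int\|F\|^2 .$$

The proof rests on two facts about irreducible representations. We denote by $V_\lambda$, $\chi_\lambda$ and $D_\lambda$ the representation with highest weight $\lambda$, its character and its dimension.

**Lemma 6 (Characters at a traceless involution).** *If $R\in\mathrm U(N)$ satisfies $R^2=1$ and $\operatorname{Tr}R=0$, then $|\chi_\nu(R)|^2\le ND_\nu$ for every $\nu$.*

*Proof.* Write $N=2m$ and $\ell_i=\nu_i+N-i$. For generic $|q|=1$, Weyl's formula gives
$$|\chi_\nu(1,q,\dots,q^{N-1})|=\prod_{i<j}\frac{|q^{\ell_i}-q^{\ell_j}|}{|q^i-q^j|}.$$
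Let $q\to-1$. The limit vanishes unless exactly $m$ of the $\ell_i$ are even. In that case call the even ones $x_i$ and the odd ones $y_i$. The limit is then $\prod_{i<j}|x_i-x_j||y_i-y_j|$, divided by the same product for $\nu=0$. This factorisation goes back to Littlewood. Weyl's dimension formula and Cauchy's determinant now give
$$|\chi_\nu(R)|^2/D_\nu=\big|\det[(x_i-y_j)^{-1}]\big|/c_m,$$
where $c_m$ is the modulus of the determinant for $\nu=0$.

The sum of $k^{-2}$ over all odd integers is $\pi^2/4$. By Hadamard's inequality, the determinant is at most $(\pi/2)^m$ in modulus. Moreover $c_0=1$, and Wallis' inequality gives
$$\frac{c_{j+1}}{c_j}=\frac{(2j)!!^2}{(2j-1)!!\,(2j+1)!!}\ge\frac\pi2\cdot\frac{2j+1}{2j+2}.$$
Hence $c_m\ge(\pi/2)^m/N$. ∎

**Lemma 7 (Clifford invariants are rare).** *In every non-trivial irreducible representation $V_\lambda$ of $\mathrm{PU}(d)$, the Clifford-invariant subspace has dimension at most $Cd^{-8}D_\lambda$.*

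*Proof.* Here $\sum_i\lambda_i=0$. Let $t$ be the sum of the positive entries of $\lambda$. Then $V_\lambda$ embeds in the operators on $(\mathbb C^d)^{\otimes t}$, so its invariants lie in the commutant of the $t$-th tensor power of the Clifford group.

For $t\le3$ there are no invariants, because the Clifford group is a unitary 3-design [10]. For $4\le t<100$ and $n\ge t-1$, the commutant has dimension $\prod_{j=0}^{t-2}(2^j+1)\le C$ [11]. Also, $\lambda$ dominates $(1^4,0^{d-8},(-1)^4)$. All permutations of this vector are therefore weights of $V_\lambda$, and $D_\lambda\ge cd^8$.

Now let $t\ge100$. It suffices to count the invariants of the diagonal subgroup formed by $R=\operatorname{diag}((-1)^{Q(x)})$, where $Q$ has degree at most two on $\mathbb F_2^n$. Their number is $\mathbb E_R\chi_\lambda(R)$.

Let $r$ be the dimension of the radical of the alternating form of $Q$. Then $|\operatorname{Tr}R|^2\le2^rd$. There are at most $4\cdot2^{j(n-j)}$ subspaces of dimension $j$, and each lies in the radical with probability $2^{-j(n-j)-j(j-1)/2}$. Thus $|\operatorname{Tr}R|\le d^{3/4}$ except with probability $2^{-cn^2}$. It remains to prove $|\chi_\lambda(R)|\le Cd^{-8}D_\lambda$ for such $R$.

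Up to sign and conjugation, $R=R_0\oplus1$ with a traceless involution $R_0\in\mathrm U(N)$ and $N\ge d-d^{3/4}$. Restrict $V_\lambda$ to $\mathrm U(N)$. By Lemma 6, the components with $D_\nu\ge d^{17}$ contribute at most $d^{-8}D_\lambda$.

Every other component has $\nu_{18}=\nu_{N-17}$, since otherwise the Weyl orbit of $\nu$ has at least $\binom N{18}>d^{17}$ elements. By the branching rule, such a component contains a vector fixed by $\mathrm{SU}(N-17)$. Put $f=d-N+17$. These components therefore have total dimension at most
$$d^{17}\dim V_\lambda^{\mathrm{SU}(d-f)}.\tag{2}$$

The invariant space in (2) vanishes unless $\lambda_{f+1}=\lambda_{d-f}=:z$. In that case define partitions by $\alpha_i=\lambda_i-z$ and $\beta_i=z-\lambda_{d+1-i}$ for $i\le f$. The dimension counts the interlacing chains from $\lambda$ down to $(z^{d-f})$. Such a chain is determined by its left and right ends, which are Gelfand–Tsetlin patterns for $\alpha$ and $\beta$. In terms of Schur polynomials, the dimension is thus at most $s_\alpha(1^f)s_\beta(1^f)$.

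Restriction to $\mathrm U(d/2)\times\mathrm U(d/2)$ gives $D_\lambda\ge s_\alpha(1^{d/2})s_\beta(1^{d/2})$. By the hook-content formula,
$$\frac{\dim V_\lambda^{\mathrm{SU}(d-f)}}{D_\lambda}\le\prod_{u}\frac{f+\operatorname{cont}(u)}{d/2+\operatorname{cont}(u)},$$
where $u$ runs over the boxes of $\alpha$ and $\beta$. All factors lie in $(0,1]$. One of the two partitions has at least $t\ge100$ boxes, and hence has 100 boxes of content below 100. The product is therefore at most $Cd^{-25}$, and (2) is at most $Cd^{-8}D_\lambda$. ∎

*Proof of Theorem 5.* Put $F_0=F-\int F$. The left-hand side equals $\langle F_0,\Pi F_0\rangle$, where $\Pi$ projects onto the functions invariant under left Clifford translations. By equivariance, this number is unchanged if the Clifford group is conjugated by a unitary $g$. Average over $g$. By Schur's lemma, the averaged projection acts on the $\lambda$-isotypic part of $L^2$ as the fraction of $V_\lambda$ that is Clifford invariant. Since $F_0$ has no trivial part, Lemma 7 completes the proof. ∎

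### B. Eigenvectors of Clifford translates

Fix a small constant $\gamma>0$, to be chosen in terms of $\kappa_0$, and put $s=\gamma^{-4}\log d$. Constants $C$ do not depend on $\gamma$ until the final count of gate uses.

Let $A$ be a unitary with simple eigenvalues $\alpha_a$ and eigenvectors $|a\rangle$. Matrix elements refer to this basis. Define
$$w_{aa}=1,\qquad w_{aj}=\frac1{d|\alpha_a-\alpha_j|}\quad(j\ne a),$$
$$\Lambda_a=\sum_j\sqrt{w_{aj}}\,|j\rangle\langle j|,\qquad N_a(X)=d\,\|\Lambda_aX\Lambda_a\|_2.$$
We call $a$ *regular* if $\sum_jw_{aj}\le s$.

The protocol draws a *pool* of $d^8$ independent uniform Clifford gates and picks the gate $G$ of each long run uniformly from it. The pool serves only to keep the post-processing polynomial in $d$. Brackets $\langle\cdot\rangle$ denote the average over $G$ in the pool and over the $d$ eigenvectors of $A=GU$.

**Lemma 8 (Generic gates).** *There is a set $\mathcal T$ of Haar measure at least $1-C/d$ such that, for $U\in\mathcal T$, the following holds with probability at least $1-C/d$ over the pool. All $GU$ have simple spectrum, the fraction of irregular eigenvectors is at most $C\gamma^4$, and*
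$$\big|d(d+1)\langle X_{aa}X'_{aa}\rangle-\operatorname{Tr}XX'\big|\le3/d^2,\qquad d^4\langle X_{aa}^4\rangle\le11,\tag{3}$$
$$\langle1_{\rm regular}\,N_a(K)^2\rangle\le4s^2\big(\|K\|_2^2+|\operatorname{Tr}K|^2\big).\tag{4}$$
*These bounds hold for all traceless Hermitian $X,X'$ of unit Frobenius norm and all matrices $K$.*

*Proof.* The spectra are simple almost surely. Consider the four equivariant functions of $A$
$$\frac1d\sum_a|a\rangle\langle a|^{\otimes2},\quad\frac1d\sum_a|a\rangle\langle a|^{\otimes4},\quad\frac1d\sum_a1_{\rm irregular},\quad d\sum_{a\ \rm regular}\Lambda_a^2\otimes\overline{\Lambda_a^2}.$$
Their Frobenius norms are at most $d^{-1/2}$, $d^{-1/2}$, $1$ and $d^2s^2$. By Theorem 5 and Markov's inequality, outside a set of measure $C/d$, each Clifford average is within $d^{-7/2}$ times this bound of the Haar average. By Chebyshev's inequality, each pool average is equally close to the Clifford average, except with probability $1/d$. It remains to evaluate the Haar averages.

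For Haar random $A$, the eigenbasis is Haar distributed and independent of the eigenvalues. Hence
$$\mathbb EX_{aa}X'_{aa}=\frac{\operatorname{Tr}XX'}{d(d+1)},\qquad\mathbb EX_{aa}^4\le\frac9{d^4},\qquad\mathbb E|K_{jl}|^2\le\frac{2(\|K\|_2^2+|\operatorname{Tr}K|^2)}{d^2}.$$
This gives (3) and (4). Seen from one eigenphase, the others have density
$$\frac d{2\pi}\Big(1-\frac{\sin^2(d\theta/2)}{d^2\sin^2(\theta/2)}\Big)\le Cd\min\{1,d^2\theta^2\}$$
at angle $\theta$. Thus $\mathbb E\sum_jw_{aj}\le C\log d$, and Markov's inequality bounds the irregular fraction. ∎

### C. Moments of a single run

As in robust shadow estimation [3, 12], the outer random gates reduce all SPAM errors to one number. Consider a run with $S=(GU)^k$ and outcome $x$. Put
$$|\psi\rangle=G_{\rm in}|0\rangle,\qquad|\phi\rangle=G_{\rm out}^\dagger|x\rangle,\qquad\zeta(X)=\sqrt d\,\langle\phi|X|\psi\rangle.$$
Let $\kappa'=\kappa d^2/(d+1)^2$, so that $4\kappa_0/9\le\kappa'\le1$.

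**Lemma 9 (Second and fourth moments).** *For all matrices $X,Y$,*
$$\mathbb E\,\zeta(X)\overline{\zeta(Y)}=\Big(1-\frac{\kappa'}{d^2}\Big)\tau(Y^\dagger X)+\kappa'\,\tau(S^\dagger X)\overline{\tau(S^\dagger Y)},$$
$$\mathbb E|\zeta(X)\zeta(Y)|^2\le C\|X\|_\tau^2\|Y\|_\tau^2.$$

*Proof.* Including the Born probability, both averages involve at most third moments of $G_{\rm in}$ and $G_{\rm out}$. We may therefore take these gates Haar random [10].

Given $\psi$, the mean input state is $\kappa_{\rm in}|\psi\rangle\langle\psi|+(1-\kappa_{\rm in})/d$. When a state $\sigma$ is measured, $\phi$ has density $1-\kappa_{\rm out}+\kappa_{\rm out}d\langle\phi|\sigma|\phi\rangle$. So $(\psi,\phi)$ has density $1-\kappa+\kappa|\zeta(S)|^2$ relative to two independent uniform vectors.

For uniform vectors, $\mathbb E\zeta(X)\overline{\zeta(Y)}=\tau(Y^\dagger X)$ and
$$\mathbb E|\zeta(S)|^2\zeta(X)\overline{\zeta(Y)}=\frac{(d^2+2d)\,\tau(Y^\dagger X)+d^2\,\tau(S^\dagger X)\overline{\tau(S^\dagger Y)}}{(d+1)^2}.$$
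This proves the first claim. Uniform vectors also satisfy $\mathbb E|\zeta(X)|^6\le36\|X\|_\tau^6$, and Hölder's inequality gives the second. ∎

The initial estimate is a variant of projected least squares [13].

**Lemma 10 (Coarse estimate).** *For $\varepsilon\in(0,1)$, a total of $C(\kappa_0)\,d^2\log d/\varepsilon^2$ runs with $G=1$ and $k=1$ yield a unitary $V$ with $\|\mathcal V-\mathcal U\|\le\varepsilon$ with probability at least $0.9$.*

*Proof.* Let $\Theta=d^2|\phi\rangle\langle\phi|\otimes|\psi\rangle\langle\psi|^T$. Lemma 9 states that $\mathbb E\Theta=1-\kappa'/d^2+\kappa'J(\mathcal U)$. Moreover $\|\Theta\|_\infty=d^2$ and $\|\mathbb E\Theta^2\|_\infty\le2d^2$. By the matrix Bernstein inequality [14], the mean of $N$ samples deviates by more than $u\le1$ in operator norm with probability at most $2d^2e^{-cNu^2/d^2}$.

Outside this event, a top eigenvector of the mean, reshaped to a matrix $K$ with $\|K\|_\tau=1$, is within $Cu/\kappa'$ of $U$ up to a phase. The unitary polar factor of $K$ is a closest unitary to $K$, so it has at most twice this error. Take $u=c\kappa_0\varepsilon$. ∎

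### D. Proof of Theorem 1 (recovery guarantee)

We need perturbation theory for perturbations whose operator norm far exceeds the level spacing. The weighted norm $N_a$ makes this possible.

**Lemma 11 (Stability of a regular eigenvector).** *Let $B=A(1+E)$ be unitary, let $a$ be regular, and let $N_a(E)\le\nu\le1/(4s)$. Then $B$ has a simple eigenvalue $\beta=\alpha_a(1+z)$ with a unit eigenvector $v$ such that, for all $X$,*
$$|z-E_{aa}|\le\frac{4\nu^2}d,\qquad1-|\langle a|v\rangle|^2\le16s\nu^2,\qquad d\,|X_{vv}-X_{aa}|\le C\nu N_a(X).$$

*Proof.* Put $K=d\Lambda_aE\Lambda_a$, so that $\|K\|_\infty\le\nu$. For $u=\Lambda_a(|a\rangle+\xi)$ with $\xi\perp|a\rangle$, the equation $Bu=\beta u$ reads
$$z=\frac{[K(|a\rangle+\xi)]_a}d,\qquad\xi_j=\frac{[K(|a\rangle+\xi)]_j}{d\,w_{aj}(\beta\bar\alpha_j-1)}\quad(j\ne a).$$
For $\|\xi\|\le1$, the first equation defines $z$ with $|z|\le2\nu/d$. The denominators then have modulus at least $1-d|z|w_{aj}\ge1/2$. So the second equation defines a continuous map from the unit ball into the ball of radius $4\nu\le1$, and Brouwer's theorem gives a fixed point.

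The first bound follows from $\|\xi\|\le4\nu$, and the second from $\|u\|^2-1\le s\|\xi\|^2$. For the third, note that $d|\langle u|X|u\rangle-X_{aa}|\le12\nu N_a(X)$ and $d|\langle u|X|u\rangle|\le4N_a(X)$, and normalise $u$.

If $\beta$ were degenerate, it would have an eigenvector $\Lambda_a\xi'\ne0$ with $\xi'\perp|a\rangle$. The same equations would give $\|\xi'\|\le2\nu\|\xi'\|$, which is impossible. ∎

We now describe one refinement step. Suppose that the current estimate is $V=Ue^{\mathrm iH}$ up to a phase, where $H$ is traceless and
$$\|H\|_2\le h\le h_0:=\gamma^5/s^2.$$
The step uses $N$ fresh runs of length $k=\lfloor\gamma d/h\rfloor$.

For every $G$ in the pool, compute an orthonormal eigenbasis $\{v\}$ of $B=GV$. Choose weights $\omega_{G,v}\in[0,1]$ of maximal mean subject to
$$\operatorname{mean}_{G,v}\ \omega_{G,v}\,(dX_{vv})^2\le4\|X\|_2^2\quad\text{for all traceless Hermitian }X.\tag{5}$$
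This is a semidefinite program, of a kind common in robust statistics [15]. It limits the influence of the eigenvectors that Lemma 11 does not control. For each run put
$$\hat y_v=d\operatorname{Im}\big[\zeta(B^k|v\rangle\langle v|)\,\overline{\zeta(B^k)}\big],$$
and estimate $H$ by
$$\hat H=\frac{d+1}{kN}\sum_{\rm runs}\sum_v\omega_{G,v}\,\hat y_v\Big(|v\rangle\langle v|-\frac1d\Big).$$

**Lemma 12 (One refinement step).** *If the conclusions of Lemma 8 hold, then*
$$\|\mathbb E\hat H-\kappa'H\|_2\le C\gamma h,\qquad\mathbb E\|\hat H-\mathbb E\hat H\|_2^2\le\frac{Cd^2h^2}{\gamma^2N}.$$

*Proof.* The estimator does not depend on the phase of $V$. So let $A=GU$ and $B=A(1+E)$ with $E=e^{\mathrm iH}-1$. Lemma 9 gives $\mathbb E\hat y_v^2\le Cd$. Since $(d+1)/k\le Ch/\gamma$, the variance bound follows. For fixed $G$, Lemma 9 also gives
$$\mathbb E\hat y_v=\kappa'y_v,\qquad y_v=\operatorname{Im}\big[W_{vv}\overline{\tau(W)}\big],\qquad W=A^{-k}B^k.$$

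*Good eigenvectors.* Call $a$ good if it is regular, $N_a(E)\le\nu:=sh/\gamma^2$ and $(H^2)_{aa}\le h^2/(\gamma^4d)$. Both $\|E\|_2$ and $|\operatorname{Tr}E|$ are at most $h$. By Lemma 8 and Markov's inequality, the bad fraction is at most $C\gamma^4$.

Since $s\nu\le\gamma^3$, Lemma 11 assigns to each good $a$ a member $v$ of the eigenbasis of $B$ with $|\langle a|v\rangle|^2>1/2$. This assignment is injective. Extend it to a bijection for each $G$. All quantities are then functions of $(G,a)$, and we write $\|f\|_{L^q}=\langle|f|^q\rangle^{1/q}$.

*The signal.* Let $t=kH_{aa}$. By (3), $\|t\|_{L^4}\le2\gamma$. For good $a$ we use $W_{vv}=\beta^k\langle v|A^{-k}|v\rangle$ and $|1+E_{aa}-e^{\mathrm iH_{aa}}|\le(H^2)_{aa}$ to obtain
$$|W_{vv}-e^{\mathrm it}|\le32s\nu^2+4k\nu^2/d+k(H^2)_{aa}\le C\gamma^2.$$
For bad $a$ the left-hand side is at most 2. Hence $\|W_{vv}-1-\mathrm it\|_{L^2}\le C\gamma^2$. For each $G$, the mean of $W_{vv}$ is $\tau(W)$ and the mean of $t$ is zero. By Jensen's inequality, $\|\tau(W)-1\|_{L^2}\le C\gamma^2$. Therefore
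$$\|y-t\|_{L^2}\le C\gamma^2.$$

*The weights.* Let $X$ be traceless and Hermitian with $\|X\|_2=1$. Put $x=dX_{aa}$ and $x'=dX_{vv}$. By (3), (4) and Lemma 11,
$$\|x\|_{L^2}\le\sqrt2,\qquad\|x\|_{L^4}\le2,\qquad\|1_{\rm good}(x'-x)\|_{L^2}\le C\gamma^3.$$
So $1_{\rm good}$ is feasible in (5), and the optimal weights satisfy $\langle1-\omega\rangle\le C\gamma^4$.

*The bias.* With $\omega'=\omega1_{\rm good}$ we have
$$\langle\omega yx'\rangle-\langle tx\rangle=\langle\omega1_{\rm bad}\,yx'\rangle+\langle\omega'y(x'-x)\rangle+\langle\omega'(y-t)x\rangle-\langle(1-\omega')tx\rangle.$$
Each term is at most $C\gamma^2$ in modulus. For the first, use $|y|\le1$, (5) and Cauchy–Schwarz. The next two follow from the bounds above. The last is at most $\|1-\omega'\|_{L^2}\|t\|_{L^4}\|x\|_{L^4}$. By (3),
$$\operatorname{Tr}(X\,\mathbb E\hat H)=\kappa'\,\frac{d+1}k\langle\omega yx'\rangle=\kappa'\operatorname{Tr}(XH)+O(\gamma h).$$
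Taking the supremum over $X$ completes the proof. ∎

*Proof of Theorem 1.* Lemma 10 gives the first term of the minimum. For the second, apply that lemma with accuracy $h_0/(2\sqrt d)$. This costs $O(d^3\log^5d)$ uses and gives $V=Ue^{\mathrm iH}$ up to a phase, with $H$ traceless and $\|H\|_2\le h_0$.

Let $\theta=1-\kappa_0/4$ and $h_j=\theta^jh_0$. Let $J$ be the first index with $h_J\le\varepsilon\sqrt{d/2}$. For $j=0,\dots,J-1$, perform a refinement step with $h=h_j$ and $N_j=\lceil C'\gamma^{-4}d^2(J-j)^2\rceil$ runs, and replace $V$ by $Ve^{-\mathrm i\hat H}$.

Choose $C'$ large and $\gamma$ a small multiple of $\kappa_0$. If the earlier steps succeeded, then Lemma 12 and Chebyshev's inequality give
$$\|H-\hat H\|_2\le(1-\kappa'+C\gamma)h_j\le h_{j+1},$$
except with probability $1/(20(J-j)^2)$. The path $e^{\mathrm iuH}e^{-\mathrm iu\hat H}$, $u\in[0,1]$, lies in $\mathrm{SU}(d)$ and has Frobenius length $\|H-\hat H\|_2$. Its endpoint is therefore $e^{\mathrm iH'}$ with $H'$ traceless and $\|H'\|_2\le h_{j+1}$.

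The total failure probability is at most $0.1+\pi^2/120+C/d\le1/4$. The final error is at most $\sqrt{2/d}\,h_J\le\varepsilon$. The refinement steps use the gate at most
$$\sum_{j<J}\frac{N_j\gamma d}{h_j}=O\Big(\frac{d^3}{h_{J-1}}\sum_{i\ge1}i^2\theta^{i-1}\Big)=O\Big(\frac{d^{5/2}}\varepsilon\Big)$$
times. No length and no gate depends on the data, so the protocol is non-adaptive. ∎

### E. A loop equation for gate sequences

Fix arbitrary controls $G_1,\dots,G_\ell\in\mathrm U(D)$ and let $U$ be Haar random. In this section $\tau$ is the normalised *partial* trace over $\mathbb C^d$, so that $\sum_PPXP=d^2\tau(X)$. Define
$$V_1=1,\qquad V_{j+1}=G_jUV_j,\qquad\Phi(X)=\big[\tau(V_lXV_j^\dagger)\big]_{l,j=1}^\ell.$$
The map $\Phi$ is completely positive. Write the Gram matrix as
$$\Gamma=\Phi(1)=1+T+T^\dagger\ge0,$$
where $T$ is strictly lower block triangular. As Section IV F shows, $T$ governs how coherently the errors from different uses add up.

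**Theorem 13 (Frobenius norm).** *If $D=d$, then*
$$\mathbb E\exp\Big(\frac{d^2\|T\|_2^2}{8\ell^2}\Big)\le e^{\ell/12}.$$

**Theorem 14 (Operator norm).** *Let $K=\ell^2$ if $D=d$, and $K=d\ell^{3/2}$ otherwise. If $p\ge\log(\ell D/d)$ is a positive integer and $220pK\le d^2$, then $\mathbb E\|T\|_\infty^{2p}\le e^{-p}$.*

Both proofs use integration by parts on the unitary group, known as a loop or Schwinger–Dyson equation [16]. The resulting equation is quadratic in $T$. Positivity of $\Gamma$ controls the quadratic term, so no expansion in $1/d$ is needed.

Let $\partial_Pf(U)=\frac{\mathrm d}{\mathrm du}f(Ue^{\mathrm iuP})|_{u=0}$ and $P_i=V_i^\dagger PV_i$. Then
$$\partial_PV_l=\mathrm iV_l\sum_{i<l}P_i,\qquad\partial_PT=\mathrm i\sum_i\Pi_{>i}\,\Phi(P_i)\,\Pi_{\le i},\tag{6}$$
where the $\Pi$'s project onto the indicated block indices. Let $A_P$ be strictly lower triangular with entries $\tau(PV_lV_j^\dagger)$. For $l>j$,
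$$\sum_P\partial_P(A_P)_{lj}=\mathrm i\sum_{j\le i<l}\sum_P\tau(PV_lV_i^\dagger PV_iV_j^\dagger)=\mathrm id^2(T+T^2)_{lj}.$$
Haar invariance means that $\mathbb E\,\partial_Pf=0$. Hence, for every smooth matrix-valued $F$,
$$\mathrm id^2\,\mathbb E\operatorname{Tr}[(T+T^2)F]=-\mathbb E\sum_P\operatorname{Tr}[A_P\,\partial_PF].\tag{7}$$

*Proof of Theorem 13.* Let $Y=\|T\|_2^2$ and $Z=\operatorname{Re}\operatorname{Tr}[(T+T^2)T^\dagger]$. Expanding $\Gamma$ gives
$$2Z=Y+\operatorname{Tr}(T^\dagger\Gamma T),\qquad6Z=\operatorname{Tr}\Gamma^3-\ell.\tag{8}$$
In particular $Y\le2Z$. We apply (7) with $F=e^{\lambda Y}T^\dagger$ and $\lambda\ge0$. Two terms arise on the right.

By Parseval's identity, $\sum_P|(A_P)_{lj}|^2=1$ and $\sum_P|\partial_PT_{lj}|^2\le(l-j)^2$. The first term thus involves
$$\Big|\sum_P\operatorname{Tr}[A_P\,\partial_PT^\dagger]\Big|\le\sum_{l>j}(l-j)\le\ell^3/6.$$

The second term involves $\sum_P\operatorname{Tr}[A_PT^\dagger]\,\partial_PY$. Here
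$$\operatorname{Tr}[A_PT^\dagger]=\tau(P\Xi),\qquad\partial_PY=-2\operatorname{Im}\sum_i\tau(P_i\Xi_i),$$
with
$$\Xi=\sum_{l>j}\bar T_{lj}V_lV_j^\dagger,\qquad\Xi_i=\sum_{l>i\ge j}\bar T_{lj}V_j^\dagger V_l.$$
We have $\|\sum_l\bar T_{lj}V_l\|_\tau^2=(T^\dagger\Gamma T)_{jj}$. Cauchy–Schwarz in $j$ and (8) give $\|\Xi\|_\tau^2\le2\ell Z$.

For $\Xi_i$, split $\Gamma$ into two blocks after index $i$. The same argument gives $\|\Xi_i\|_\tau^2\le\ell\operatorname{Tr}(\Gamma_{12}\Gamma_{22}\Gamma_{21})$. Now
$$\operatorname{Tr}\Gamma^3=\operatorname{Tr}\Gamma_{11}^3+\operatorname{Tr}\Gamma_{22}^3+3\operatorname{Tr}(\Gamma_{12}\Gamma_{22}\Gamma_{21})+3\operatorname{Tr}(\Gamma_{21}\Gamma_{11}\Gamma_{12}).$$
All four terms are non-negative. The first two sum to at least $\ell$, because $\Gamma$ has unit diagonal. By (8), $\|\Xi_i\|_\tau^2\le2\ell Z$. Therefore
$$\Big|\sum_P\operatorname{Tr}[A_PT^\dagger]\,\partial_PY\Big|\le2\|\Xi\|_\tau\sum_i\|\Xi_i\|_\tau\le4\ell^2Z.$$

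Equation (7) now yields
$$d^2\,\mathbb E[e^{\lambda Y}Z]\le\frac{\ell^3}6\,\mathbb Ee^{\lambda Y}+4\lambda\ell^2\,\mathbb E[e^{\lambda Y}Z].$$
For $\lambda\le d^2/(8\ell^2)$, the last term is at most half of the left-hand side. With $Y\le2Z$ we obtain $\frac{\mathrm d}{\mathrm d\lambda}\log\mathbb Ee^{\lambda Y}\le2\ell^3/(3d^2)$. Integrating over $\lambda$ proves the claim. ∎

*Proof of Theorem 14.* For a family $(X_P)$, define the norm
$$[X]=\max\Big\{\Big\|\sum_PX_PX_P^\dagger\Big\|_\infty,\Big\|\sum_PX_P^\dagger X_P\Big\|_\infty\Big\}^{1/2}.$$
The map $Q\mapsto\sum_PX_PQX'_P$ has norm at most $[X][X']$ for the operator norm and, by duality, for the trace norm. By interpolation, the same bound holds for every Schatten norm.

By Parseval's identity, $(\sum_PA_PA_P^\dagger)_{ll'}=\sum_{j<\min(l,l')}\Gamma_{ll'}$. This matrix is a sum of at most $\ell$ principal submatrices of $\Gamma$, and so is $\sum_PA_P^\dagger A_P$. Hence $[A]^2\le\ell\|\Gamma\|_\infty$.

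Since $\|\Phi(P_i)\|_\infty\le\|\Gamma\|_\infty$, Eq. (6) gives $[\partial T]\le d\ell\|\Gamma\|_\infty$. If $D=d$, Parseval's identity gives $\sum_P\Phi(P_i)^2=\ell\Gamma$, and thus $[\partial T]\le\ell^{3/2}\|\Gamma\|_\infty^{1/2}$. Put $x=\|T\|_{2p}$. In both cases,
$$[A][\partial T]\le K\|\Gamma\|_\infty^2\le K(2+8x^2).$$

Apply (7) with $F=(T^\dagger T)^{p-1}T^\dagger$. On the left,
$$\operatorname{Re}\operatorname{Tr}[(T+T^2)F]=\tfrac12\operatorname{Tr}[(1+\Gamma)(TT^\dagger)^p]\ge\tfrac12x^{2p}.$$
On the right, the product rule gives $2p-1$ terms. We have $\|1\|_p=(\ell D/d)^{1/p}\le e$. By the interpolation bound and Hölder's inequality, each term is at most $e[A][\partial T]x^{2p-2}$. With $m=\mathbb Ex^{2p}$ we find
$$m\le\frac{4epK}{d^2}\big(2m^{1-1/p}+8m\big)\le\frac1{20}\big(2m^{1-1/p}+8m\big).$$
Hence $m\le6^{-p}$. ∎

### F. Proof of Theorem 2 (lower bounds)

We compare the gate $U$ with a perturbed gate $UB$. The protocol never sees $B$, so its choices are independent of $B$, however adaptive they are. Two perturbations are used.

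* The *Gaussian* perturbation is $B=e^{\mathrm iH}$, where $H=\frac\eta d\sum_{P\ne1}g_PP$ with independent standard normal $g_P$.
* The *Brownian* perturbation is $B=B_{\eta^2}$, where $B_t$ is Brownian motion on $\mathrm U(d)$, started at $1$, with generator $\Delta=d^{-2}\sum_P\partial_P^2$.

**Lemma 15 (Small balls).** *Let $\varepsilon\le\varepsilon_0$. For either perturbation, with $\eta$ a suitable constant multiple of $\varepsilon$, there is an event $\mathcal E$ of probability at least $5/6$ such that, for every $V$,*
$$\mathbb P[\mathcal E,\ \delta(B,V)\le\varepsilon]\le e^{-d^2}.$$

*Proof.* In the Gaussian case, $H$ is a traceless GUE matrix with $\mathbb E\|H\|_\infty\le C\eta$. Take $\mathcal E=\{\|H\|_\infty\le C_1\eta\}$ with $C_1$ large. For small $\varepsilon_0$ we have $C_1\eta\le1/2$.

Let $H,H'$ satisfy this norm bound, with eigenpairs $(h_j,u_j)$ and $(h'_l,u'_l)$. The optimal phase $\varphi$ in $\delta(e^{\mathrm iH},e^{\mathrm iH'})$ lies in $[-1,1]$. Since both matrices are traceless,
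$$\delta^2=\frac1d\sum_{j,l}|\langle u_j|u'_l\rangle|^2\,|e^{\mathrm i(h_j-h'_l-\varphi)}-1|^2\ge\frac4{\pi^2}\|H-H'\|_\tau^2.$$
The event in question thus confines $g\in\mathbb R^{d^2-1}$ to a ball of radius $\pi d\varepsilon/\eta$. Its Gaussian measure is at most $(C\varepsilon/\eta)^{d^2-1}$, which is at most $e^{-3d^2}$ if $\eta/\varepsilon$ is a large constant.

For the Brownian case we use Wang's Harnack inequality [17]. On a complete manifold with non-negative Ricci curvature, it states that bounded $f\ge0$ satisfy
$$(e^{t\Delta}f)^2(x)\le(e^{t\Delta}f^2)(y)\,e^{\operatorname{dist}(x,y)^2/(2t)}.$$
Our $\Delta$ is the Laplacian of the bi-invariant metric $d\|\cdot\|_\tau$, so the inequality applies. Let $f$ be the indicator of $\{\delta(\cdot,V)\le\varepsilon\}$. Take $x=1$, $y=e^{\mathrm iH}$ and $t=(C_1\eta)^2$, with $H$ and $\eta$ as above. Averaging over $H$ on $\mathcal E$ gives
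$$\tfrac56\,\mathbb P[\delta(B_t,V)\le\varepsilon]^2\le e^{d^2/2}e^{-3d^2}.$$
This proves the claim with $C_1\eta$ in place of $\eta$, and with the sure event in place of $\mathcal E$. ∎

By purification, we may assume that all inputs are pure and that the reference has dimension $D$. For a given run, let $\Psi$ and $\Psi'$ be the output vectors for $U$ and $UB$.

**Lemma 16 (Information per gate use).** *Let $B$ be as in Lemma 15 and let $1\le L\le d$. Suppose that there is a function $R(U)$ with $\mathbb ER\le C$ such that every admissible run of length $k$ satisfies*
$$\mathbb E_B\|\Psi-\Psi'\|^2\le R(U)\,\eta^2(k+k^2/L).\tag{9}$$
*Then (1) holds.*

*Proof.* Let $\mathbb P$ be the joint law of $U$, the perturbation and the transcript. Define $\mathbb Q$ in the same way, but replace the output of each run by
$$\sigma=(1-p)|\Psi'\rangle\langle\Psi'|+p/D^2,\qquad p=\min\{\tfrac12,\eta^2(k+k^2/L)\}.$$

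Consider the event that $\mathcal E$ holds and the estimate $V$ satisfies $\delta(V,U)\le\varepsilon$. It has $\mathbb P$-probability at least $1/2$. Under $\mathbb Q$, the transcript depends only on $UB$, which is independent of $B$. Since $\delta(V,U)=\delta(B,V^\dagger UB)$, Lemma 15 bounds the $\mathbb Q$-probability by $e^{-d^2}$. By data processing,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge d^2/2-\log2\ge d^2/4.$$

By the chain rule and monotonicity under measurements, the left-hand side is at most the expected sum over runs of
$$-\langle\Psi|\log\sigma|\Psi\rangle\le2p+q\log(D^2/p),\qquad q=1-|\langle\Psi|\Psi'\rangle|^2.$$
Under $\mathbb P$, the perturbation is independent of $U$ and of the chosen run. So (9) and $q\le1$ give $\mathbb E_Bq\le(2+R)p$.

Put $r=\eta^2+\eta/\sqrt L$. Then $p\le kr$, because $\min\{1,u^2\}\le u$. Also $\sqrt{p/d}\le\sqrt2\,kr$, because $L\le d$. Using $\log u\le\sqrt u$ we obtain
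$$p\log(D^2/p)\le p\log(D^2d)+\sqrt{p/d}\le Ckr\log D.$$
The lengths sum to at most $M$. Hence $d^2/4\le CMr\log D$, which is (1). ∎

*Proof of Theorem 2.* It suffices to verify (9) for an integer $L\ge1$ that is at least a constant multiple of the value in the table. We cut a sequence of length $k$ into $\lceil k/L\rceil$ blocks of lengths $\ell_i\le L$, and use
$$\Big(\sum_i\sqrt{\ell_i}\Big)^2\le k+k^2/L.\tag{10}$$

*Case (a).* Take the Gaussian perturbation and $L=\lfloor d/\sqrt b\rfloor$. For a sequence $S$ of length $\ell$, let
$$v_S(U,H)=\Big\|\sum_{j\le\ell}V_j^\dagger HV_j\Big\|_\tau.$$
This is the speed of $S(Ue^{\mathrm iuH})$ at $u=0$. As a function of $g$ it is $(\eta\ell/d)$-Lipschitz, and
$$\mathbb E_Hv_S^2\le\eta^2\operatorname{Tr}\Gamma^2=\eta^2(\ell+2\|T\|_2^2).$$
By Theorem 13 and Gaussian concentration, except with probability $2e^{-y}$ over $(U,H)$,
$$v_S^2\le C\eta^2\ell\,\big(1+\ell(\ell+y)/d^2\big).$$

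Let $R_0(U,H)$ be the maximum of $v_S^2/(\eta^2\ell)$ over all sequences of length $\ell\le L$. There are at most $2^{b\ell}$ sequences of length $\ell$. A union bound with $y=(b+1)\ell+u$ gives $\mathbb P[R_0>C(1+u)]\le2e^{-u}$. Hence $\mathbb ER_0\le C$.

The speed of a long sequence is at most the sum of the speeds of its blocks. For a maximally entangled input, (10) therefore gives
$$\|\Psi-\Psi'\|^2=\|S(U)-S(UB)\|_\tau^2\le\eta^2\Big(k+\frac{k^2}L\Big)\int_0^1R_0(Ue^{\mathrm iuH},H)\,\mathrm du.$$
The pair $(Ue^{\mathrm iuH},H)$ has the same law as $(U,H)$. Averaging over $H$ proves (9).

*Cases (b)–(d).* Take the Brownian perturbation. Let $\vartheta(U)$ be the maximum of $\|T\|_\infty$ over all admissible blocks of length $L$. It also bounds shorter blocks, whose matrices $T$ are submatrices of these.

There are at most $2^p$ blocks, with $p=b$ in case (b) and $p=bL$ otherwise. Let $L$ be the largest integer that satisfies, respectively,
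$$220\,bL^2\le d^2,\qquad220\,bL^3\le d^2,\qquad220\,bL^{5/2}\le d.$$
The assumption $D\le2^b$ ensures $p\ge\log(LD/d)$. Theorem 14 then gives $\mathbb E\vartheta^{2p}\le2^pe^{-p}$, so $\mathbb E\vartheta\le1$. If no positive integer qualifies, take $L=1$, for which $T=0$.

For a block $S$ of length $\ell\le L$, differentiating twice gives
$$\Delta S=-S\Big(\ell+2\sum_{l>j}V_l^\dagger T_{lj}V_j\Big),\qquad\|\Delta S\|_\infty\le\ell(1+2\vartheta).$$
For every unit vector $\psi$ that does not depend on $B$, it follows that
$$\mathbb E_B\|(S(UB)-S(U))\psi\|^2\le2\|\mathbb E_BS(UB)-S(U)\|_\infty\le R(U)\,\eta^2\ell,$$
where
$$R(U)=\frac2{\eta^2}\int_0^{\eta^2}\mathbb E_B\big[1+2\vartheta(UB_t)\big]\,\mathrm dt.$$
Since $UB_t$ is Haar distributed, $\mathbb ER\le6$.

In a long sequence, replace $U$ by $UB$ one block at a time, starting with the last block. The vector entering the block being replaced never depends on $B$. Minkowski's inequality and (10) give (9), and Lemma 16 completes the proof. ∎
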